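\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gh}{\hat{\mathbf{G}}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Ensemble Estimation of Distributional Functionals with Unknown Fractional Brownian Supports and Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric convergence rates for nonparametric estimators of entropy and divergence are normally derived from smoothness of the densities and regularity of the support boundary. We show that both can be dropped for almost every member of a class of random fractal distributions. The supports and jump sets are cut out of the unit cube by level sets of independent fractional Brownian fields. Between these level sets, each density is zero or a smooth positive function of position and of the fields. The dimension and the Hurst indices in $(0,1)$ are arbitrary. We expand the bias of $k$-nearest neighbor (nn) estimators on such distributions and cancel it with ensemble weights chosen from the data by a linear program. The estimator uses lower and upper bounds on the nonzero density values, but not the supports, the Hurst indices, or the link functions. For smooth integrands and almost every realization of the fields, it is asymptotically normal at the parametric rate with the efficient variance. If the fields share one Hurst index and the links satisfy a rank condition, the same holds for the total variation distance and the Bayes error.
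\end{abstract}

\section{Introduction}

Entropies, divergences, and the Bayes error are integrals of a function of one or more probability densities. Estimates of these distributional functionals are used to compare populations, select features, and benchmark classifiers. In such tasks little is known about the regularity of the densities, and even less about the sets on which they are supported.

Moon, Sricharan, and Hero \cite{moon} expanded the bias of $k$-nearest neighbor (nn) plug-in estimators in known powers of $k$ and the sample size $N$, and cancelled these powers with a weighted ensemble \cite{sricharan}. Their estimator attains the parametric rate without locating the support boundary. It requires a H\"older exponent $s>d/2$ in dimension $d$, an infinitely differentiable integrand, and a cubical support. They expected the method to extend to other fairly smooth boundaries, and they noted that the total variation distance and the Bayes error lie outside the theory.

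An ensemble, however, only uses regularity of the bias as a function of scale, and a distribution can be regular in scale while being very irregular in space. We study distributions on the unit cube whose supports, jumps, and density values are driven by fractional Brownian fields. Their support boundaries can have dimension arbitrarily close to $d$, and their densities can have H\"older exponent arbitrarily close to $0$ between the jumps. We construct $k$-nn ensembles that use only lower and upper bounds on the nonzero density values. In particular, the law that generated the distributions is unknown. For almost every realization of the fields, the ensembles are $\sqrt N$-consistent, asymptotically normal, and efficient in two cases:
\begin{itemize}
\item the integrand is smooth, with no further condition on the model;
\item the integrand has kinks, as for the Bayes error, and the fields have a common Hurst index and enter the densities nondegenerately.
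\end{itemize}

Several earlier works obtain the parametric rate. Weighted $k$-nn estimators are efficient for entropy \cite{bsy} and for two-sample functionals \cite{bs} under smoothness conditions that strengthen with $d$. On a known support, second-order corrections reach the parametric rate for $s>d/4$ \cite{laurent,krishnamurthy}, and no estimator does so uniformly over a H\"older ball with $s<d/4$ \cite{birge,krishnamurthy}. Holzmann and Meister \cite{holzmann} allow irregular densities and an unknown boundary. They need a density ratio of smoothness above $d/2$, a twice differentiable integrand, and a lower bound on the volume of the support in small balls. Kinks are harder still: in the white noise model, the $L_1$ norm cannot be estimated at the parametric rate over any H\"older ball \cite{lns}. Our results are compatible with these lower bounds because they hold at almost every distribution and are not uniform.

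Our construction borrows several ideas. The first-order correction of a plug-in estimator is classical; see \cite{kandasamy}. Extrapolation of nearest neighbor errors in the sample size, with known exponents, appears in \cite{fukunaga,snapp}. Extrapolation with unknown exponents goes back at least to Shanks \cite{shanks}, and our linear program is a simple instance of Nemirovski's method of imitating an unknown filter \cite{juditsky,ostrovskii}. That rough fields have smooth occupation measures is also classical \cite{geman}. The main new ingredient is an almost sure expansion of the $k$-nn bias, including the contribution of the fractal boundaries, with an error smaller than $N^{-1/2}$.

Section~\ref{sec:base} defines the model and the base estimators and gives their bias and variance. Section~\ref{sec:ens} defines the ensemble and states the main result, a central limit theorem. Proofs are in the appendices. Bold type marks quantities that depend on the samples. We write $\E_f$ and $\V_f$ for mean and variance over the samples at fixed densities, and $\E$ for the mean over the fields or over auxiliary variables.

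\section{The Divergence Functional Base Estimators}\label{sec:base}

Let $f=(f_1,\dots,f_m)$ be densities on $\R^d$. We estimate
\[
G(f)=\int\varphi(f_1(x),\dots,f_m(x))\,dx,
\]
where $\varphi:[0,\infty)^m\to\R$ and $\varphi(0)=0$. The functionals in \cite{moon} have $m=2$ and $\varphi(t)=t_2\,g(t_1,t_2)$.

\subsection{The Model}

A fractional Brownian field of index $H\in(0,1)$ is a continuous field $B$ on $\R^d$ with centered, jointly Gaussian increments satisfying $\E(B(x)-B(y))^2=|x-y|^{2H}$. We take $B(0)$ to have a density and to be independent of the increments.

\begin{defn}[Fractal distributions]\label{def:model}
Let $0\le J\le p$, and let $B=(B_1,\dots,B_p)$ be independent fractional Brownian fields with indices $H_1,\dots,H_p$. Given $b_1,\dots,b_J\in C^\infty(\R^d)$, the \emph{phase} of $x$ is
\[
s(x)=\big(1\{B_j(x)>b_j(x)\}\big)_{j\le J}.
\]
For each $i\le m$ and $s\in\{0,1\}^J$, let the \emph{link} $\Phi_{i,s}(x,\xi)$ on $\R^d\times\R^p$ be either identically zero, or positive and $C^\infty$. The densities are
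\[
f_i(x)\propto\Phi_{i,s(x)}(x,B(x))\,1\{x\in[0,1]^d\},
\]
for realizations in which the normalizing constants are positive.
\end{defn}

An example is $f_i\propto e^{B_{i+2}}1\{B_i>0\}$ on the cube, for $i=1,2$. The two supports differ. They are bounded by level sets that have Hausdorff dimension $d-H_i$ with positive probability \cite{adler}. Constant links give uniform distributions on fractal sets, and $p=0$ gives smooth densities on the cube.

For $I\subset\{1,\dots,m\}$, let $\varphi_I$ be the function on $(0,\infty)^I$ obtained by setting the other arguments of $\varphi$ to zero. For a locally Lipschitz $F$, let $\omega_F(t,\rho)$ be the essential supremum of $|\nabla F(t')-\nabla F(t'')|$ over $t',t''$ within distance $\rho$ of $t$. We use the following assumptions.
\begin{itemize}
\item $(\mathcal B.1)$: The densities are generated as in Definition~\ref{def:model}.
\item $(\mathcal B.2)$: $f_i(x)\in\{0\}\cup[\epsilon_0,\epsilon_\infty]$ for all $i$ and $x$, where $0<\epsilon_0<\epsilon_\infty<\infty$ are known.
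\item $(\mathcal B.3)$: Every $\varphi_I$ is $C^\infty$.
\item $(\mathcal B.4)$: Every $\varphi_I$ is locally Lipschitz, and the integral of $\omega_{\varphi_I}(\cdot,\rho)^2$ over each compact subset of $(0,\infty)^I$ is $O(\rho)$ as $\rho\to0$.
\item $(\mathcal B.5)$: The indices $H_j$ are equal. For every $s$, with $I=\{i:\Phi_{i,s}\ne0\}$, the matrix $(\partial\Phi_{i,s}/\partial\xi_j)_{i\in I,\,j>J}$ has rank $|I|$ everywhere.
\end{itemize}
The \emph{smooth case} is $\mathcal B.1$--$\mathcal B.3$. The \emph{nonsmooth case} is $\mathcal B.1$, $\mathcal B.2$, $\mathcal B.4$, and $\mathcal B.5$. In both cases we put $H=\min(1,H_1,\dots,H_p)$.

Every realization satisfies $\mathcal B.2$ for some constants, so its content is that such constants are known. Assumption $\mathcal B.3$ covers Shannon entropy, the R\'enyi integrals, and the Kullback--Leibler, Hellinger, and $L^2$ divergences whenever they are finite. (If $\varphi_I$ is infinite for a set $I$ that does not occur, redefine it as zero.) Assumption $\mathcal B.4$ covers every finite $f$-divergence, since the derivative of a convex generator has locally bounded variation. It also covers $\varphi(t)=\max_i\pi_it_i$, for which $1-G$ is the Bayes error with class probabilities $\pi_i$. The example above satisfies $\mathcal B.5$ when its indices agree.

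\subsection{The $k$-nn Base Estimators}

We first modify $\varphi$ away from the values that occur. Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,\epsilon_0/4]$ and to $0$ on $[\epsilon_0/2,\infty)$. Let $\chi_1$ be smooth, supported in $[\epsilon_0/2,2\epsilon_\infty]$, and equal to $1$ near $[\epsilon_0,\epsilon_\infty]$. From now on $\varphi$ denotes the Lipschitz function
\[
\sum_I\varphi_I(t_I)\prod_{i\in I}\chi_1(t_i)\prod_{i\notin I}\chi_0(t_i),\qquad t\in\R^m.
\]
This leaves $G(f)$ unchanged and preserves $\mathcal B.3$ and $\mathcal B.4$.

We observe independent samples $\mathbf X_{i1},\dots,\mathbf X_{iN}$ from each $f_i$. Let $n$ be the largest power of two not exceeding $N/\log N$, and put
\[
q=\lceil\log\log n\rceil,\qquad n_l=2^{-l}n,\quad l=0,\dots,2q.
\]
The first $2n$ points of each sample are reserved for training, and the others are evaluation points. At level $l$ we use an independent Poisson$(n_l)$ number of training points from each sample. The probability that $2n$ points do not suffice tends to zero. We therefore analyze the training sets as exact Poisson processes with intensities $n_lf_i$.

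Let $\boldsymbol\rho_i(x)$ be the distance from $x$ to its $k$th nearest neighbor in training set $i$, and let $v_d$ be the volume of the unit ball. The $k$-nn density estimator is
\[
\fh_i(x)=\frac{k}{n_lv_d\boldsymbol\rho_i(x)^d},
\]
with value zero if there are fewer than $k$ points. For an integrand $F$, define the plug-in and corrected estimators
\begin{align*}
\mathbf P_{k,l}[F]&=\int F(\fh(x))\,dx,\\
\mathbf C_{k,l}[F]&=\int\big(F(\fh)-\fh\cdot\nabla F(\fh)\big)\,dx+\sum_{i=1}^m\frac1{N-2n}\sum_{j>2n}\partial_iF(\fh(\mathbf X_{ij})).
\end{align*}
The integrals are over $\R^d$. For the integrands below they only involve a neighborhood of the training points, so the supports are not needed.

The bias has powers of $1/k$, which we remove with fixed weights as in \cite{moon}. Define $a_0,\dots,a_q$ by $\sum_\nu a_\nu z^\nu=\prod_{b=1}^q(2^bz-1)/(2^b-1)$. Then
\begin{equation}\label{eq:a}
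\sum_\nu a_\nu=1,\qquad\sum_\nu|a_\nu|<9,\qquad\sum_\nu a_\nu2^{-b\nu}=0\quad(1\le b\le q).
\end{equation}

\emph{Smooth case.} The base estimator is
\[
\Gh_l=\sum_\nu a_\nu\mathbf C_{2^\nu k,l}[\varphi].
\]
To choose $k$, let $\Gamma_k$ have $m$ independent Gamma$(k)$ coordinates, and set $t^{(k)}=kt/\Gamma_k$ coordinatewise. We take the least $k\ge(\log n)^{12}$ such that
\begin{equation}\label{eq:kchoice}
\sup_{t\in[0,\epsilon_\infty]^m}\Big|\sum_\nu a_\nu\E\big[\varphi(t^{(2^\nu k)})+(t-t^{(2^\nu k)})\cdot\nabla\varphi(t^{(2^\nu k)})\big]-\varphi(t)\Big|\le\frac1n.
\end{equation}
This choice is made offline. It is the only admissible tuning in the smooth case.

\emph{Nonsmooth case.} Let $\varphi_\tau$ be the convolution of $\varphi$ with a fixed smooth probability density on the unit ball, rescaled to radius $\tau$. The base estimator uses two neighborhood sizes:
\[
\Gh_l=\sum_\nu a_\nu\big(\mathbf C_{2^\nu k,l}[\varphi_\tau]+\mathbf P_{2^\nu K,l}[\varphi-\varphi_\tau]\big).
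\]
With $\delta=n^{-H/(2H+d)}$, $\theta=H/(4d)$, and $\eta=H^2/(100md^2)$, the ideal tuning is
\begin{equation}\label{eq:tuning}
k=\delta^{-1-\theta},\qquad\tau=\delta^{1/2+\theta/4},\qquad K=\delta^{-2+2\eta}.
\end{equation}
A triple of powers of two is \emph{admissible} if each entry is within a factor $n^\varepsilon$ of (\ref{eq:tuning}). Here $\varepsilon>0$ is a sufficiently small constant, depending on $H,d,m$, that appears only in the analysis. Section~\ref{sec:ens} selects a triple from the data.

\subsection{Convergence Rates}

\begin{thm}[Bias]\label{thm:bias}
In the smooth case and in the nonsmooth case, the following holds for almost every realization of the fields that satisfies $\mathcal B.2$. There are $\eta_0>0$ and a finite set $\mathcal E\subset(0,\infty)$ such that, for all large $N$ and every admissible tuning, there are numbers $A_\alpha$ with
\[
\max_{0\le l\le2q}\Big|\E_f\Gh_l-G(f)-\sum_{\alpha\in\mathcal E}A_\alpha2^{\alpha l}\Big|\le N^{-1/2-\eta_0}.
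\]
The $A_\alpha$ may depend on the realization, on $N$, and on the tuning, but not on $l$.
\end{thm}

Each $d\alpha$ is a nonnegative integer combination of $1$, the $H_j$, and the $1-H_j$. Unlike the exponents in \cite{moon}, these are unknown and range over a continuum as the model varies.

Put $\psi_i(x)=\partial_i\varphi(f(x))$ on $\{f_i>0\}$, and let
\[
\mathbf L=\sum_{i=1}^m\frac1{N-2n}\sum_{j>2n}\Big(\psi_i(\mathbf X_{ij})-\int\psi_if_i\Big).
\]

\begin{thm}[Variance]\label{thm:var}
In either case, for almost every realization that satisfies $\mathcal B.2$, the $\psi_i$ are defined almost everywhere and
\[
\sum_{\text{admissible tunings}}\ \sum_{l=0}^{2q}\V_f\big[\Gh_l-\mathbf L\big]=o\Big(\frac1{N\log^2N}\Big).
\]
\end{thm}

Thus all base estimators share the same leading random error, which an ensemble with weights summing to one does not amplify.

\subsection{Proof Sketches of Theorems \ref{thm:bias} and \ref{thm:var}}

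We split each field into a smooth coarse part and a fine part, at a scale slightly larger than the $k$-nn radius. Given the coarse part, the bias is an integral of locally dependent terms, and it lies within $o(N^{-1/2})$ of its conditional mean. The densities cannot be Taylor expanded on a $k$-nn ball, but the conditional \emph{law} of the fields on the ball can be expanded. Moreover, the fractal boundary $\{B_j=b_j\}$ is a flat wall in the space of field values. It can then be treated in the same way as a face of the cube.

A fractal boundary calls for small neighborhoods, while a kink in $\varphi$ calls for large ones. We use large neighborhoods only for $\varphi-\varphi_\tau$, which is small enough that its boundary error is harmless. The variance bound follows from local dependence of the training sets.

\section{Weighted Ensemble Estimation}\label{sec:ens}

The offline optimization in \cite{moon} needs the exponents of the bias. We instead look for weights whose output barely changes when the whole ensemble is shifted in scale:
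\begin{equation}\label{eq:lp}
\begin{array}{rl}
\displaystyle\min_{w,z,\epsilon}&\epsilon\\
\text{subject to}&\sum_{\nu=0}^qw(\nu)=1,\qquad\|w\|_1\le\log n,\\[2pt]
&\big|\sum_{\nu=0}^qw(\nu)\Gh_{l+\nu}-z\big|\le\epsilon,\qquad l=0,\dots,q.
\end{array}
\end{equation}
This is a linear program. The ensemble estimator $\Gh$ is the value of $z$ at a minimizer, with ties broken by any measurable rule.

\begin{lem}\label{lem:lp}
If $(w,z,\epsilon)$ is feasible for (\ref{eq:lp}), then $|\Gh-z|\le2\epsilon\log n$.
\end{lem}

It is therefore enough that good weights exist. Neither they nor the exponents have to be identified.

In the nonsmooth case we need a rough estimate of $H$ for the tuning. Compute $\fh_1$ at level $0$ with $\lceil\sqrt n\rceil$ neighbors. Fix a unit vector $u_0$ and put $\rho=n^{-1/(5d)}$. Let $\hat{\mathbf H}$ be the median of
\begin{equation}\label{eq:H}
\frac{\log|\fh_1(\mathbf X_{1j}+\rho u_0)-\fh_1(\mathbf X_{1j})|}{\log\rho},\qquad j>2n,
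\end{equation}
reset to $1/2$ if it falls outside $(0,1)$. We evaluate (\ref{eq:tuning}) at $\hat{\mathbf H}$ and round up to powers of two.

\subsection{Central Limit Theorem}

\begin{thm}[Main result]\label{thm:clt}
Assume either $\mathcal B.1$--$\mathcal B.3$, or $\mathcal B.1$, $\mathcal B.2$, $\mathcal B.4$, and $\mathcal B.5$, and use the corresponding base estimators. For almost every realization of the fields that satisfies $\mathcal B.2$, under sampling from the resulting fixed densities,
\[
\Gh-G(f)=\sum_{i=1}^m\frac1N\sum_{j=1}^N\Big(\psi_i(\mathbf X_{ij})-\int\psi_if_i\Big)+o_P(N^{-1/2}).
\]
Hence $\sqrt N(\Gh-G(f))$ converges in distribution to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_i\V_f[\psi_i(\mathbf X_{i1})]$.
\end{thm}

There is no restriction linking the Hurst indices to the dimension. The limit is also centered at $G(f)$, rather than at the mean of the estimator.

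For bounded $v_i$ with $\int v_if_i=0$, the derivative of $G$ along $f_i(1+tv_i)$ at $t=0$ is $\sum_i\int\psi_iv_if_i$. So $\sigma^2$ is the nonparametric information bound, even when the supports are known, and $\Gh$ is efficient in the usual sense \cite[Ch.~25]{vdv}. If $\sigma>0$, we may split the data into a fixed number $b\ge2$ of equal parts and compute $\Gh$ on each. The Student interval from these $b$ values then has asymptotically correct coverage.

Taking $\varphi(t)=\max_i\pi_it_i$ gives the following.

\begin{cor}[Bayes error]
Assume $\mathcal B.1$, $\mathcal B.2$, and $\mathcal B.5$, and fix class probabilities $\pi_i>0$. Let $y(x)=\arg\max_i\pi_if_i(x)$ be the Bayes classifier. For almost every realization that satisfies $\mathcal B.2$,
\[
1-\Gh=\sum_{i=1}^m\frac{\pi_i}N\sum_{j=1}^N1\{y(\mathbf X_{ij})\ne i\}+o_P(N^{-1/2}).
\]
\end{cor}

To first order, the ensemble does as well as counting the mistakes of the unknown Bayes classifier.

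\section{Conclusion}

We showed that $k$-nn ensembles with data-driven weights are efficient for almost every distribution in a fractional Brownian model with rough densities and unknown fractal supports. The result covers smooth integrands and, under a common Hurst index and a rank condition, the total variation distance and the Bayes error. It needs known bounds on the nonzero density values. The convergence is in distribution and is not uniform over the model. The remainders may vanish very slowly when $H/d$ is small, and we make no claim about performance at moderate sample sizes.

\appendices

\section{The Boundary Condition}\label{app:boundary}

This appendix proves the counterpart, for fractal distributions, of the boundary expansion in \cite{moon}.

\subsection{Preliminaries}

A quantity is \emph{polynomially small} if it is $O(n^{-b})$ for some $b>0$, and \emph{negligible} if this holds for every $b$. The sign $\lesssim$ allows a constant and a fixed power of $\log n$. Constants may depend on the model and, in almost sure statements, on the realization.

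For each $n$ there are only $(\log n)^{O(1)}$ choices of $l$, $\nu$, and the tuning, and $2^{2q}\lesssim1$. Since $n$ runs over powers of two, $\sum_n(\log n)^{-2}<\infty$. Markov's inequality and the Borel--Cantelli lemma give a rule that we use repeatedly:
\begin{equation}\label{eq:rule}
\text{if }U\ge0\text{ and }\E U\lesssim u,\text{ then a.s. }U\lesssim u\text{ for all large }n\text{ and all these choices.}
\end{equation}

\emph{Coarse and fine fields.} Let $\kappa\ne0$ be smooth, radial, and supported in the unit ball. Let $W_j$ be independent white noises on $\R^d\times(0,\infty)$, and define
\begin{align*}
Z_j^\ell(x)&=\int_{t<\ell}t^{H_j-\frac{d+1}2}\kappa\Big(\frac{x-y}t\Big)W_j(dy,dt),\\
V_j^\ell(x)&=\int_{t>\ell}t^{H_j-\frac{d+1}2}\Big[\kappa\Big(\frac{x-y}t\Big)-\kappa\Big(\frac{-y}t\Big)\Big]W_j(dy,dt).
\end{align*}
The field $V_j^\ell$ is smooth. The field $Z_j^\ell$ is stationary, with standard deviation $\lambda_j$ proportional to $\ell^{H_j}$. The sum $Z_j^\ell-Z_j^\ell(0)+V_j^\ell$ does not depend on $\ell$. It is isotropic and $H_j$-self-similar with stationary increments. After multiplying $W_j$ by a constant, it therefore has the law of $B_j-B_j(0)$.

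Because $B_j(0)$ has a density, the law of $B_j$ is absolutely continuous with respect to that of $Z_j^1+V_j^1+\zeta_j$, where $\zeta_j$ is an independent standard normal variable. For almost sure statements we may assume that $B_j$ has this form. We then subtract $b_j$ from $B_j$ and adjust the links, so that all thresholds are zero. For $\ell\le1$ we obtain
\[
B=Y+Z,\qquad Z=Z^\ell,
\]
where the coarse field $Y$ is smooth and independent of $Z$.

\emph{Localization.} Let $Q=[-1,2]^d$ and fix an integer $M$. It suffices to treat realizations for which $\sup_Q|B|\le M$ and the logarithms of the normalizing constants lie in $[-M,M]$. Multiply the logarithm of each nonzero link by a smooth, compactly supported cutoff equal to $1$ near $Q\times\{|\xi|\le M+3\}$. This does not affect those realizations. For $c\in[-M,M]^m$, put
\[
f_i^c(x)=e^{-c_i}\Phi_{i,s(x)}(x,B(x))1\{x\in[0,1]^d\}.
\]
We prove bounds uniformly in $c$, and so they apply to the random value at which $f^c=f$.

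The positive values of $f_i^c$ lie in a fixed compact subset of $(0,\infty)$. Choose $C_0\ge2$ so that $1/(v_dC_0^d)$ is less than $\epsilon_0/8$ and less than half of each such value. Let $\mathcal U$ be the closed ball of radius $C_0$ about the origin.

Let $\ell$ and $r$ be polynomially small and bounded below by a power of $n$. Dudley's bound and the Borell--TIS inequality \cite{adlertaylor} show that, outside an event of negligible probability, for all $x\in Q$ and $u\in\mathcal U$,
\begin{equation}\label{eq:gauss}
|\partial^aY_j(x)|\le\ell^{H_j-|a|}\log n,\qquad|Z_j(x)|\le\ell^{H_j}\log n,\qquad|B_j(x+ru)-B_j(x)|\le r^{H_j}\log n.
\end{equation}
Here $a$ is any fixed nonzero multi-index, and only finitely many are used. Call $Y$ \emph{regular} if the first bound holds and $\sup_Q|Y|\le M+1$. For almost every realization under consideration, (\ref{eq:gauss}) holds and $Y$ is regular for all large $n$.

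\subsection{The Law of the Fields on a Small Ball}

Define the rescaled increments
\[
\Delta_j(u)=r^{-H_j}\big(B_j(x+ru)-B_j(x)\big),\qquad u\in\mathcal U.
\]
Let $\mu$ be the joint law on $\mathcal U$ of independent fractional Brownian fields with indices $H_j$, pinned to zero at the origin.

\begin{lem}\label{lem:law}
Suppose that $\ell$ and $r/\ell$ are polynomially small and $Y$ is regular. Given $Y$, the pair $(B(x),\Delta)$ has a density with respect to $d\xi\otimes\mu$. Up to an $L^1$ error $O(1/n)$, uniformly in $x\in Q$, this density is
\[
\sum_{\alpha\ge0}r^\alpha D_\alpha(x,\xi,\Delta),
\]
with a fixed finite set of exponents. The $D_\alpha$ do not depend on $r$, and $D_0$ is the density of $B(x)$ given $Y$. Each $D_\alpha$ is a finite sum of products of a fixed function in $L^2(\mu)$ and a function $F(x,\xi)$ satisfying
\begin{equation}\label{eq:Dbound}
|\partial_x^a\partial_\xi^bF|\lesssim n^C\ell^{-|a|-\sum_jH_jb_j}e^{-|\xi|},
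\end{equation}
where $C$ does not depend on $a,b$.
\end{lem}

\begin{IEEEproof}
By independence it suffices to treat one field, and we drop the index $j$. Let $\mathcal H$ be the Cameron--Martin space of $\mu$. By the spectral representation, a smooth $g$ with $g(0)=0$ satisfies $\|g\|_{\mathcal H}\le C\|g\|_{C^{d+2}(2\mathcal U)}$. The function $|u|^{2H}$ also belongs to $\mathcal H$. Indeed, for $v\notin3\mathcal U$ the covariance $\frac12(|u|^{2H}+|v|^{2H}-|u-v|^{2H})$ belongs to $\mathcal H$, and it differs from $\frac12|u|^{2H}$ by a smooth function that vanishes at $0$.

Put $z=Z(x)/\lambda$, a standard normal variable. The covariance of $z$ with $r^{-H}(Z(x+ru)-Z(x))$ is
\[
\gamma(u)=-\frac{r^{2H}|u|^{2H}-\ell^{2H}R_0(ru/\ell)}{2\lambda r^H},\qquad R_0(y)=\E V^1(y)^2.
\]
The function $R_0$ is smooth and even, with $R_0(0)=0$. Hence $\|\gamma\|_{\mathcal H}\le C(r/\ell)^H$. Gaussian regression gives $\Delta=h+\Delta^\circ$, where $\Delta^\circ$ is centered Gaussian and independent of $(Y,z)$, and
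\[
h(u)=r^{-H}\big(Y(x+ru)-Y(x)\big)+z\gamma(u).
\]
Take independent copies $V'$ of $V^\ell$ and $z'$ of $z$, and set
\[
\Theta(u)=r^{-H}\big(V'(x+ru)-V'(x)\big)+z'\gamma(u).
\]
By self-similarity, $\Delta^\circ+\Theta$ has law $\mu$. By (\ref{eq:gauss}) and scaling, there is a polynomially small $\epsilon$, of order $(r/\ell)^{\min(H,1-H)}\log n$, such that $\|h\|_{\mathcal H}\le\epsilon(1+|z|)$ and $\E\|\Theta\|_{\mathcal H}^2\le\epsilon^2$.

Let $I_b$ denote the $b$-fold Wiener integral under $\mu$. For $g$ in the complexification of $\mathcal H$ and a real continuous linear functional $\Xi$ on $C(\mathcal U)$, we have \cite{janson}
\[
\|I_b(g^{\otimes b})\|_{L^2(\mu)}=\sqrt{b!}\,\|g\|_{\mathcal H}^b,\qquad
\int e^{\mathrm i\Xi}\sum_{b\ge0}\frac{I_b(g^{\otimes b})}{b!}\,d\mu=e^{\mathrm i\Xi(g)-\frac12\operatorname{Var}_\mu\Xi}.
\]
Define
\begin{equation}\label{eq:chaos}
D=\sum_{b\ge0}\frac1{b!}I_b\big(\E_\Theta(h+\mathrm i\Theta)^{\otimes b}\big).
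\end{equation}
This series converges in $L^2(\mu)$, since $\E\|\Theta\|_{\mathcal H}^b\le(C\epsilon\sqrt b)^b$. The Fourier transform of $D\,d\mu$ is
\[
\exp\big(\mathrm i\Xi(h)-\tfrac12\operatorname{Var}_\mu\Xi+\tfrac12\operatorname{Var}\Xi(\Theta)\big),
\]
which is that of $h+\Delta^\circ$. So $D$ is the density of $\Delta$ given $(Y,z)$. The joint density is $D_0D$, with $z=(\xi-Y(x))/\lambda$.

Averaged over $z$, the $b$th term of (\ref{eq:chaos}) has norm at most $(C\epsilon)^b$. We may thus truncate at a fixed order with error $O(1/n)$. In the remaining terms, replace $Y(x+ru)$, $V'(x+ru)$, and $R_0(ru/\ell)$ by their Taylor polynomials in $ru$ of degree less than $R$. The resulting changes in $h$ and $\Theta$ are $\lesssim(r/\ell)^{R-H}$ in $\mathcal H$, in every fixed moment over $z,z',V'$. A large fixed $R$ again gives error $O(1/n)$.

Now $h$ and $\Theta$ are finite combinations of fixed elements of $\mathcal H$, in which $r$ appears only through the positive powers $r^H,r^{1-H},r^{2-H},\dots$. Expanding the tensor powers gives the stated sum, and only $b=0$ contributes to the exponent $0$. Each $F$ is $D_0$ times a polynomial in $z$ and the derivatives of $Y$ at $x$, with coefficients bounded by a power of $n$. Differentiating and using regularity of $Y$ gives (\ref{eq:Dbound}).
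\end{IEEEproof}

\subsection{Expansion of the Conditional Mean}

Let $T=(T_0,\dots,T_m)$ be measurable functions on $[0,\infty)^m$, bounded uniformly in $n$. Suppose that $T_0(0)=0$ and that no $T_i$ changes when an argument below $\epsilon_0/8$ is replaced by zero. For training intensities $n_lf^c$ and $k$ neighbors, put
\[
r=(k/n_l)^{1/d},\qquad\beta(x)=\E_{f^c}\Big[T_0(\fh(x))+\sum_if_i^c(x)T_i(\fh(x))\Big].
\]
Each $\mathbf P_{k,l}$ and $\mathbf C_{k,l}$ that we use has mean $\int_Q\beta$ for such a $T$. If the density vector were constant and equal to $t$, then $\beta$ would be
\[
\bar T_k(t)=\E\Big[T_0(t^{(k)})+\sum_it_iT_i(t^{(k)})\Big].
\]

In the coordinates $u=(y-x)/r$, the training intensities are $k\varrho_i(u)$, where $\varrho(u)=f^c(x+ru)$. The estimate $\fh_i(x)$ is the reciprocal of the volume of the rescaled $k$-nn ball, and only points in $\mathcal U$ affect $T(\fh(x))$. Hence $\beta(x)=\Psi(\varrho)$ for a functional $\Psi$ that depends on $k$ and $T$ but not on $l$. For bounded $\varrho$,
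\begin{equation}\label{eq:LR}
\text{the $b$th derivative of }v\mapsto\Psi(\varrho e^v)\text{ in the supremum norm is at most }C_bk^{b/2}.
\end{equation}
To see this, note that for one sample the likelihood ratio of $k\varrho e^{tv}$ to $k\varrho$ is
\[
\exp\Big(t\sum v(\mathbf u)-k\int(e^{tv}-1)\varrho\Big),
\]
where the sum is over the points in $\mathcal U$. Its $b$th derivative at $t=0$ is a polynomial in $\sum v(\mathbf u)-k\int v\varrho$, of weight $1$, and the numbers $k\int v^a\varrho$, of weights $a\ge2$. Every monomial has total weight $b$. For $\|v\|_\infty\le1$, a factor of weight $a$ is $O(k^{a/2})$ in every fixed moment. Independence of the samples, the product rule, and polarization give (\ref{eq:LR}).

\begin{prop}\label{prop:exp}
Suppose that $\ell$, $r/\ell$, and $\sqrt k\,r^H$ are polynomially small for $0\le l\le2q$, and that $Y$ is regular. There is a fixed finite set of positive exponents such that, uniformly in $c$ and $l$,
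\[
\E\Big[\int_Q\big(\beta-\bar T_k(f^c)\big)dx\ \Big|\ Y\Big]=\sum_\alpha A_\alpha r^\alpha+O(1/n),
\]
where the $A_\alpha$ do not depend on $l$.
\end{prop}

\begin{IEEEproof}
By Lemma~\ref{lem:law}, it suffices to expand the integrals of $\Psi(\varrho)D_\alpha$ over $(x,\xi,\Delta)$. We may restrict them to $\|\Delta\|_\infty\le\log n$, because the complement has negligible $\mu$-measure. In these variables,
\[
\varrho_i(u)=e^{-c_i}\Phi_{i,\tilde s(u)}\big(x+ru,\ (\xi_j+r^{H_j}\Delta_j(u))_j\big)\,\chi(u),
\]
where
\[
\tilde s_j(u)=1\{\xi_j/r^{H_j}+\Delta_j(u)>0\},\qquad
\chi(u)=\prod_{a=1}^d1\{x_a/r+u_a\ge0\}\,1\{(x_a-1)/r+u_a\le0\}.
\]
Regard $\xi_j/r^{H_j}$ for $j\le J$, $x_a/r$, and $(x_a-1)/r$ as separate \emph{fast variables}. The pair $(\tilde s,\chi)$ depends only on them and on $\Delta$. It depends on a fast variable only through its sign once that variable exceeds $A=C_0+\log n$ in absolute value.

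Fix $\Delta$ and the fast variables. By (\ref{eq:LR}), $\Psi(\varrho)$ is smooth in $x$, $\xi$, and the parameters $r,r^{H_1},\dots,r^{H_p}$ inside the link. Each derivative costs a factor $\lesssim\sqrt k$. Since $\sqrt k\,r^H$ is polynomially small, Taylor expansion in these parameters to a fixed order gives any prescribed polynomial accuracy. We are left with powers of $r$ times integrals in which $r$ occurs only through the fast variables.

Suppose $F(v,y)$ is smooth in $v$ and equals $F(v,\pm\infty)$ for $\pm y>A$. Then, over an interval containing $[-A\epsilon,A\epsilon]$,
\begin{align}
\int F(v,v/\epsilon)\,dv={}&\int F(v,\sgn(v)\infty)\,dv+\sum_{b<R}\frac{\epsilon^{b+1}}{b!}\int_{-A}^Ay^b\big[\partial_v^bF(0,y)-\partial_v^bF(0,\sgn(y)\infty)\big]dy\nonumber\\
&+O\big((A\epsilon)^{R+1}\sup|\partial_v^RF|\big).\label{eq:layer}
\end{align}
Indeed, the first two integrands differ only on $|v|\le A\epsilon$. There we substitute $v=\epsilon y$ and apply Taylor's theorem.

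Apply (\ref{eq:layer}) in turn to each $\xi_j$ with $j\le J$, taking $\epsilon=r^{H_j}$. Then split each $x_a$ integral at $1/2$ and apply it at both walls, taking $\epsilon=r$. By (\ref{eq:Dbound}) and (\ref{eq:LR}), each additional order multiplies the remainder bound by a factor
\[
\lesssim(\sqrt k+\ell^{-H_j})r^{H_j}\qquad\text{or}\qquad\lesssim(\sqrt k+\ell^{-1})r,
\]
and both are polynomially small. After each step, the coefficients obey the same derivative bounds in the remaining variables, with a larger fixed power of $n$ in front. We choose the orders successively so that the total error is $O(1/n)$.

The result is a finite sum of powers of $r$. The exponent $0$ arises only from $D_0$, the constant Taylor term, and the first term of (\ref{eq:layer}) at every step. In that term $\varrho$ is constant and equal to $f^c(x)$. It therefore contributes $\E[\int\bar T_k(f^c)\mid Y]$, up to a negligible error.
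\end{IEEEproof}

\section{Proof of Theorem \ref{thm:bias} (Bias)}\label{app:bias}

\subsection{Auxiliary Bounds}

Define the boundary layer
\[
\Lambda_r=\big\{x\in Q:\operatorname{dist}(x,\partial[0,1]^d)\le C_0r\ \text{ or }\ |B_j(x)|\le r^{H_j}\log n\text{ for some }j\le J\big\}.
\]
Each $B_j(x)$ is Gaussian with variance at least $1$, so $\E|\Lambda_r|\lesssim r^H$.

Suppose (\ref{eq:gauss}) holds and $x\notin\Lambda_r$. On $x+r\mathcal U$, each $f_i^c$ either vanishes identically or has a logarithm that varies by $O(r^H\log n)$. In the first case $\fh_i(x)<\epsilon_0/8$, and we may replace it by zero. The intensity mass of a $k$-nn ball is Gamma$(k)$, truncated at the total mass. So for $k\ge(\log n)^{12}$, outside an event of negligible sampling probability,
\begin{equation}\label{eq:bulk}
|\fh(x)-f^c(x)|\le C(k^{-1/2}+r^H)\log n.
\end{equation}

\begin{lem}\label{lem:conc}
Let $e^c(x)$ depend only on $Y$ and on $Z$ within distance $\ell$ of $x$, and suppose that it is $O(n)$-Lipschitz in $c$. Suppose $|e^c|\le b$ and $\E\sup_c\int_Q(e^c)^2\lesssim v$. Then almost surely, for all large $n$,
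\[
\sup_c\Big|\int_Qe^c-\E\Big[\int_Qe^c\,\Big|\,Y\Big]\Big|\lesssim\sqrt{\ell^dv}+\ell^db+1/n.
\]
\end{lem}

\begin{IEEEproof}
Partition $Q$ by a grid of side $\ell$. Given $Y$, the integrals over the cells fall into $6^d$ families of independent variables. Each is bounded by $\ell^db$. By Cauchy--Schwarz, their conditional variances sum to at most $\ell^d\E[\sup_c\int(e^c)^2\mid Y]$, which is $\lesssim\ell^dv$ by (\ref{eq:rule}). Bernstein's inequality gives the bound for a fixed $c$ with negligible failure probability. Take a union over a grid of mesh $n^{-2}$ in $c$, and apply the Borel--Cantelli lemma.
\end{IEEEproof}

\begin{lem}\label{lem:gamma}
Let $0<\lambda\le1$. Suppose $|F|\le b$ on $(0,\infty)^m$ and $|\partial^aF|\le C_ab\lambda^{-|a|}$ on $[1/2,2]^m$. For each fixed $R\le q$,
\[
\Big|\sum_\nu a_\nu\E F\Big(\frac{\Gamma_{2^\nu k}}{2^\nu k}\Big)-F(1,\dots,1)\Big|\le C_R'\,b\,(\lambda\sqrt k)^{-R}.
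\]
\end{lem}

\begin{IEEEproof}
At every $z$, the function $F$ differs from its Taylor polynomial of degree $R-1$ at $(1,\dots,1)$ by at most $Cb\lambda^{-R}|z-(1,\dots,1)|^R$. This accounts for the stated error. The central moments of $\Gamma_k/k$ of positive order less than $R$ are polynomials in $1/k$ of degree less than $R$ with no constant term. They cancel by (\ref{eq:a}).
\end{IEEEproof}

Write $\omega=\omega_\varphi$. Let $\vartheta(\xi)\in[0,1]$ be a smooth cutoff that equals $1$ for $|\xi|\le M+2$ and $0$ for $|\xi|\ge M+3$.

\begin{lem}\label{lem:occ}
In the nonsmooth case, the following hold.

(a) Fix $x\in[0,1]^d$. Condition on $Y$ and $B_1(x),\dots,B_J(x)$, and let $I=\{i:f_i^c(x)>0\}$ be nonempty. The law of $(f_i^c(x))_{i\in I}$, weighted by $\vartheta(B(x))$, has a density $\pi$ supported in a fixed compact subset of $(0,\infty)^I$. It satisfies $|\partial^a\pi|\le C_a\ell^{-H(m+|a|)}$.

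(b) The variable
\[
\Omega(t)=\sup_c\int_Q\omega(f^c(x),t)^2\,\vartheta(B(x))\,dx
\]
satisfies $\E\Omega(t)=O(t^{1/(5m)})$ as $t\to0$.
\end{lem}

\begin{IEEEproof}
(a) The remaining coordinates of $B(x)$ are conditionally independent Gaussians with standard deviation proportional to $\ell^H$. By $\mathcal B.5$ and compactness, there is a finite smooth partition of unity in $(x,\xi)$ such that, on each piece, $(f_i^c)_{i\in I}$ can replace $|I|$ of these coordinates as a chart. Make this change of variables and integrate out the other coordinates. Only $|I|\le m$ Gaussian factors are left unintegrated, and only these Gaussian factors are differentiated. The bound follows.

(b) Use the decomposition at scale $\ell=t^{1/(2m)}$. The function $\varphi$ is locally constant in any argument that is zero. By (a) and $\mathcal B.4$, the conditional mean of the integral for fixed $c$ is therefore $O(\ell^{-Hm}t)=O(t^{1/2})$. The integrand is bounded. Hoeffding's inequality on the grid of Lemma~\ref{lem:conc} bounds the deviation by $\ell^{d/2}\log(1/t)\le t^{1/(4m)}\log(1/t)$, except with probability smaller than any power of $t$. Finally, $\omega(f^c,t)\le\omega(f^{c'},Ct)$ when $|c-c'|\le t$, so a union bound over a grid in $c$ suffices.
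\end{IEEEproof}

\subsection{The Corrected Estimator}

In the smooth case, write $\varphi_\tau=\varphi$. Take $T_0=\varphi_\tau-t\cdot\nabla\varphi_\tau$ and $T_i=\partial_i\varphi_\tau$. Apply Lemma~\ref{lem:gamma} to
\[
F(z)=T_0(t/z)+\sum_it_iT_i(t/z).
\]
In the smooth case the lemma holds with $\lambda=1$ and every fixed $R$, so (\ref{eq:kchoice}) gives $k=n^{o(1)}$. In the nonsmooth case it holds with $\lambda=\tau$, and $1/(\tau\sqrt k)=\delta^{\theta/4}$ is polynomially small. In both cases,
\begin{equation}\label{eq:hom}
\sum_\nu a_\nu\int\bar T_{2^\nu k}(f)=\int\varphi_\tau(f)+O(1/n).
\end{equation}
Here and below we compute with the ideal tuning (\ref{eq:tuning}). The finitely many comparisons that we need hold with a positive power of $n$ to spare. They therefore persist for admissible tunings, and after multiplying $k$ and $K$ by $2^\nu$.

Since $\theta<H/(d+H)$, in both cases $k\,n^{-H/(d+H)}$ is polynomially small. Hence so are $kr^H$ and $k/\sqrt n$. Put $e^c=\beta-\bar T_k(f^c)$. It is bounded, and on the event (\ref{eq:gauss}) it is $\lesssim\sqrt k\,r^H$ outside $\Lambda_r$, by (\ref{eq:LR}). Thus
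\[
\E\sup_c\int(e^c)^2\lesssim kr^{2H}+r^H\lesssim r^H.
\]
The Lipschitz condition in $c$ also follows from (\ref{eq:LR}).

Take $\ell=n^{\eta_1}(k/n)^{1/d}$ with $\eta_1>0$ sufficiently small. Then $\ell$, $r/\ell$, $n\ell^dr^H$, and $\sqrt n\,\ell^d$ are all polynomially small. Combine Lemma~\ref{lem:conc}, Proposition~\ref{prop:exp}, and (\ref{eq:hom}), noting that $r$ is proportional to $2^{l/d}$ for each $\nu$. For some $\eta_0>0$ we obtain
\begin{equation}\label{eq:biasC}
\E_f\sum_\nu a_\nu\mathbf C_{2^\nu k,l}[\varphi_\tau]=\int\varphi_\tau(f)+\sum_\alpha A_\alpha2^{\alpha l/d}+O(n^{-1/2-2\eta_0}).
\end{equation}
Since $N\lesssim n$, this proves the theorem in the smooth case.

\subsection{The Plug-in Estimator}

Now let $T_0=\varphi^\sharp:=\varphi-\varphi_\tau$ and $T_i=0$ for $i\ge1$, with $K$ neighbors. Choose $\ell^H=\delta^{1-2\eta}$. Since $\delta^{2+d/H}=1/n$,
\[
r^H\lesssim\delta,\qquad\sqrt K\,r^H\lesssim\delta^\eta,\qquad(r/\ell)^H\lesssim\delta^{2\eta},\qquad\ell^H\sqrt K=\delta^{-\eta}.
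\]
So Proposition~\ref{prop:exp} applies. Put
\[
e^c=\big(\beta-\varphi^\sharp(f^c)\big)1\{Y\text{ is regular}\}.
\]

\emph{Fluctuation.} We have $|\varphi^\sharp|\le C\tau$. On the ball of radius $\tau$ about $t$, the Lipschitz constant of $\varphi^\sharp$ is at most $\omega(t,2\tau)$. Also $1/(\tau\sqrt K)$ is polynomially small. By (\ref{eq:bulk}), outside events of negligible probability,
\begin{equation}\label{eq:sharp}
|\varphi^\sharp(\fh(x))-\varphi^\sharp(f^c(x))|\lesssim K^{-1/2}\omega(f^c(x),2\tau)+\tau1\{x\in\Lambda_r\}.
\end{equation}
If $Y$ is regular and (\ref{eq:gauss}) holds, then $\vartheta(B)=1$ on $Q$. By Lemma~\ref{lem:occ}(b), we can apply Lemma~\ref{lem:conc} with $b=C\tau$ and
\[
v=K^{-1}\tau^{1/(5m)}+\tau^2r^H\lesssim\delta^2\big(\delta^{1/(10m)-2\eta}+\delta^{\theta/2}\big).
\]
Let $\eta'=2\eta d/H$, so that $\ell^d=n^{-1}\delta^{-2-\eta'}$. We have $2\eta\le\eta'\le1/(50m)$ and $\eta'\le\theta/12$. Hence both
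\begin{equation}\label{eq:count}
n\ell^dv\lesssim\delta^{1/(10m)-2\eta-\eta'}+\delta^{\theta/2-\eta'}\qquad\text{and}\qquad\sqrt n\,\ell^d\tau=\delta^{\frac d{2H}-\frac12+\frac\theta4-\eta'}
\end{equation}
are polynomially small. After decreasing $\eta_0$, the integral $\int e^c$ is within $O(n^{-1/2-2\eta_0})$ of its conditional mean, uniformly in $c$.

\emph{Conditional mean.} For regular $Y$, Proposition~\ref{prop:exp} writes this mean as a sum of positive powers of $r$, plus $O(1/n)$, plus
\begin{equation}\label{eq:left}
\int\E\big[\bar T_K(f^c(x))-\varphi^\sharp(f^c(x))\mid Y\big]dx.
\end{equation}
Inserting $\vartheta(B(x))$ changes (\ref{eq:left}) negligibly. Consider
\[
F(z)=\E\big[\vartheta(B(x))\varphi^\sharp(f^c(x)/z)\mid Y\big].
\]
By Lemma~\ref{lem:occ}(a) and a change of variables, $F$ is an average of functions
\[
\Big(\prod_{i\in I}z_i\Big)\int\varphi^\sharp(t_I,0)\,\pi(z_It_I)\,dt_I.
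\]
Phases with $I=\emptyset$ contribute zero. Derivatives in $z$ do not fall on $\varphi^\sharp$, so Lemma~\ref{lem:gamma} applies with $\lambda=\ell^H$ and $b=C\ell^{-Hm}$. Since $\ell^H\sqrt K=\delta^{-\eta}$, the $a_\nu$-weighted sum of (\ref{eq:left}) over the sizes $2^\nu K$ is negligible.

Thus (\ref{eq:biasC}) also holds for $\sum_\nu a_\nu\mathbf P_{2^\nu K,l}[\varphi^\sharp]$, with $\varphi^\sharp$ in place of $\varphi_\tau$. Adding the two expansions proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:var} (Variance)}

By (\ref{eq:rule}), we may fix a realization for which (\ref{eq:gauss}) and $|\Lambda_r|\lesssim r^H$ hold for all large $n$. In the nonsmooth case we may also assume $\Omega(2\tau)\lesssim\tau^{1/(5m)}$. Then $\omega(f(x),t)\downarrow0$ as $t\downarrow0$ for almost every $x$. At such $x$, the function $\varphi$ is differentiable at $f(x)$, so the $\psi_i$ are defined.

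For the corrected estimator, put
\[
\mathbf e(x)=\varphi_\tau(\fh)+\nabla\varphi_\tau(\fh)\cdot(f-\fh)-\varphi_\tau(f),\qquad\mathbf d_i(x)=\partial_i\varphi_\tau(\fh)-\psi_i,
\]
with all functions evaluated at $x$. Given the training sets, $\mathbf C_{k,l}[\varphi_\tau]-\mathbf L$ has mean $\int\varphi_\tau(f)+\int\mathbf e$ and variance at most $\sum_i\int\mathbf d_i^2f_i/(N-2n)$. The variables $\mathbf e(x)$ and $\mathbf e(y)$ are independent when $|x-y|>2C_0r$. Hence
\begin{equation}\label{eq:var}
\V_f\big[\mathbf C_{k,l}[\varphi_\tau]-\mathbf L\big]\le Cr^d\int\E_f\mathbf e^2+\frac CN\sum_i\int f_i\,\E_f\mathbf d_i^2.
\end{equation}
The integrands are bounded. So $\Lambda_r$ contributes $\lesssim kr^H/n$, which is $1/N$ times a polynomially small factor. Outside $\Lambda_r$ we use (\ref{eq:bulk}) and ignore events of negligible probability.

In the smooth case, $|\mathbf e|\le Ck^{-1}\log^2n$ and $|\mathbf d_i|\le Ck^{-1/2}\log n$ outside $\Lambda_r$. Also $r^d=k/n_l\le Ck(\log n)^3/N$. Since $k\ge(\log n)^{12}$, the bound (\ref{eq:var}) is $O(1/(N\log^5n))$. It holds for every size $2^\nu k$. Minkowski's inequality with (\ref{eq:a}), followed by a sum over the $2q+1$ levels, gives the claim.

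In the nonsmooth case, $|\fh-f|\le\tau$ outside $\Lambda_r$. There $|\mathbf e|\lesssim k^{-1/2}\omega(f,2\tau)$ and $|\mathbf d_i|\le\omega(f,2\tau)$. So (\ref{eq:var}) is $\lesssim(\tau^{1/(5m)}+kr^H)/N$.

For the plug-in estimator, the same independence and (\ref{eq:sharp}) give
\[
\V_f\big[\mathbf P_{K,l}[\varphi^\sharp]\big]\lesssim r^dv\le\ell^dv.
\]
By (\ref{eq:count}), both variances are $1/N$ times a polynomially small factor. This survives the weighted sum over $\nu$ and the sum over levels and admissible tunings.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:clt} (CLT)}

\begin{IEEEproof}[Proof of Lemma \ref{lem:lp}]
Let $(\hat w,\Gh,\hat\epsilon)$ be a minimizer, so that $\hat\epsilon\le\epsilon$. Consider
\[
\sum_{l=0}^q\sum_{\nu=0}^qw(l)\hat w(\nu)\Gh_{l+\nu}.
\]
Summing first over $\nu$ shows that this is within $\|w\|_1\hat\epsilon$ of $\Gh$. Summing first over $l$ shows that it is within $\|\hat w\|_1\epsilon$ of $z$.
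\end{IEEEproof}

\begin{lem}\label{lem:H}
In the nonsmooth case, for almost every realization, $\hat{\mathbf H}\to H$ in probability.
\end{lem}

\begin{IEEEproof}
Fix a rational $0<b<\min(H,1-H)$, and let $x\notin\Lambda_\rho$ with $f_1(x)>0$. Taylor expansion of the link and (\ref{eq:gauss}) give
\[
f_1(x+\rho u_0)-f_1(x)=e^{-c_1}U(x)+O(\rho+\rho^{2H}\log^2n),
\]
where
\[
U(x)=\nabla_\xi\Phi_{1,s(x)}(x,B(x))\cdot\big(B(x+\rho u_0)-B(x)\big).
\]
The argument for (\ref{eq:bulk}) shows that replacing $f_1$ by $\fh_1$ at both points adds an error $\lesssim n^{-1/4}+n^{-H/(2d)}$, outside an event of negligible probability. All these errors are $o(\rho^{H+b})$, and $|U(x)|\lesssim\rho^H$.

The covariance between $B_j(x)$ and its increment is $O(\rho^{2H}+\rho)=o(\rho^H)$, while $B_j(x)$ has variance at least $1$. Given $B(x)$, the increments are therefore independent Gaussians with variances at least $\rho^{2H}/2$. By $\mathcal B.5$, the gradient in $U(x)$ is bounded away from zero when $f_1(x)>0$ and $|B(x)|\le M$. So the set of such $x$ with $|U(x)|\le\rho^{H+b/2}$ has expected volume $O(\rho^{b/2})$.

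By (\ref{eq:rule}), the volumes of this set and of $\Lambda_\rho$ tend to zero almost surely. Hence each ratio in (\ref{eq:H}) is within $b$ of $H$ with sampling probability tending to one. The ratios are identically distributed, so Markov's inequality gives the same conclusion for their median.
\end{IEEEproof}

Fix a realization for which Theorems~\ref{thm:bias} and~\ref{thm:var} and, in the nonsmooth case, Lemma~\ref{lem:H} hold. The exponents in (\ref{eq:tuning}) are continuous in $H$, so the selected tuning is admissible with probability tending to one. Both theorems hold simultaneously over admissible tunings. By Chebyshev's inequality, for the selected tuning,
\[
\max_{0\le l\le2q}\Big|\Gh_l-G(f)-\mathbf L-\sum_{\alpha\in\mathcal E}A_\alpha2^{\alpha l}\Big|=o_P\Big(\frac1{\sqrt N\log N}\Big).
\]

Define $w$ by
\[
\sum_\nu w(\nu)y^\nu=\prod_{\alpha\in\mathcal E}\frac{y-2^\alpha}{1-2^\alpha}.
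\]
These weights do not depend on $N$. They sum to one and annihilate every shift of each sequence $2^{\alpha l}$. For large $N$ we have $|\mathcal E|\le q$ and $\|w\|_1\le\log n$. Thus $(w,G(f)+\mathbf L,\epsilon)$ is feasible for (\ref{eq:lp}) with $\epsilon=o_P(1/(\sqrt N\log N))$. Lemma~\ref{lem:lp} gives
\[
\Gh=G(f)+\mathbf L+o_P(N^{-1/2}).
\]
The $\psi_i$ are bounded and $n/N\to0$. So $\mathbf L$ differs by $o_P(N^{-1/2})$ from the corresponding average over all $N$ points. The classical central limit theorem completes the proof.\hfill$\blacksquare$

\end{document}
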